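# Polynomial-time selection of informative nodes for a noisy DeGroot model with unknown network and hidden stubborn agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** A pollster rarely knows who influences whom, or which outside sources move public opinion. We study the choice of a polling panel for a Gaussian noisy DeGroot model on an unknown undirected network, whose stubborn agents hold random opinions that are never observed. The data are the equilibrium opinions of the $n$ regular agents, and the value of the target, on independent past topics. We give a randomized polynomial-time algorithm that estimates the average opinion, or any jointly Gaussian target, within $1+\varepsilon$ times the mean squared error of the best $k$ agents. Its panel is larger than $k$. The panel size and the number of topics are linear in $k$ and polynomial in $1/\varepsilon$, $\log n$, the number of stubborn agents, the ratio $\kappa$ between the extreme degree-weighted noise variances, and the logarithm of a signal-to-noise ratio. They depend on the network in no other way. The main tool is a test that either certifies that a greedy step will make progress, or finds agents who carry information about the unobserved stubborn opinions.

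## I. Introduction

Opinions formed on a social network are correlated, so a few well-chosen individuals can say much about the whole population. Raineri, Como and Fagnani [1] treat their choice as a subset selection problem [2] for a DeGroot model with noise and stubborn agents. They take the network as known and the stubborn opinions as deterministic, and they analyze the greedy algorithm through submodularity, a property established for Gaussian free fields in [3], [4]. They close with two problems: allowing random stubborn opinions together with noise, and working with imperfect knowledge of the network.

This work addresses both problems at once. Neither the links nor the opinions of the stubborn agents are ever seen, and the number of records may be far smaller than the number of agents. The difficulty is that the effects of the stubborn agents can cancel. With $r$ hidden sources, a group of $r$ regular agents may almost determine the average opinion while each proper subgroup is nearly useless (Example 1). Searching directly for such groups takes time $n^{\Theta(r)}$.

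Statistically, this is sparse linear regression in which the unknown design covariance is, up to a factor $\kappa$, an inverse Laplacian plus a low-rank matrix. The closest results known to us are the following.

- Kelner, Koehler, Meka and Moitra [5] use effective resistances to remove condition numbers when covariates and response are jointly walk-summable. Hidden sources destroy this property.
- Kelner, Koehler, Meka and Rohatgi [6] treat designs whose dependency graph is known and has small treewidth.
- The same authors [7] allow hidden factors, provided that a rescaling makes the design well conditioned apart from a few eigenvalues. This covers diagonal plus low-rank covariances, such as those of a society whose regular agents do not interact. It excludes networks with many tight communities, since each community contributes a large eigenvalue.

These works have better exponents than ours on their own classes. To our knowledge, no earlier polynomial-time algorithm handles an arbitrary unknown Laplacian together with $r$ hidden factors from a number of samples polynomial in $k$, $r$ and $\log n$.

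The contribution has three parts. First, we compare the equilibrium with an electrical network and reduce the problem to groups of $2r+2$ agents. Next, we give a polynomial-time test that deals with all these groups without listing them (Theorem 2). This is the main new step. Finally, we combine the test with greedy selection to match the best $k$ agents with a larger panel, in the undirected Gaussian model described below (Theorem 1). The exponents are large, so the result establishes tractability and is not a practical method.

**Notation.** A prime denotes transposition, $[\beta]$ is the diagonal matrix with diagonal $\beta$, and $\preceq$ is the positive semidefinite order. Subscripts select rows and columns, and $-\mathcal K$ is the complement of $\mathcal K$. We write $e_{xy}=e_x-e_y$ and $v(\mathcal A)=\sum_{x\in\mathcal A}v_x$. A *grounded Laplacian* is a symmetric positive definite matrix with nonpositive off-diagonal entries and nonnegative row sums. The maximum of an empty set is $-\infty$.

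## II. Model and Problem Formulation

Consider a finite undirected graph with symmetric nonnegative weight matrix $W$. Let $w_i=\sum_jW_{ij}>0$ and $P=[w]^{-1}W$. The agents are split into a globally reachable set $\mathcal S$ of stubborn agents and a set $\mathcal R$ of $n$ regular agents. With $A=P_{\mathcal{RR}}$ and $B=P_{\mathcal{RS}}$, the regular opinions follow
$$X(t+1)=AX(t)+Bu+V(t+1).$$
The noise vectors $V(t)$ are independent with law $N(0,\Sigma)$, where $\Sigma=[\sigma^2]\succ0$. The vector $u$ of stubborn opinions is constant in time, independent of the noise, and Gaussian with arbitrary mean and covariance. Since $A$ is Schur stable, $X(t)$ converges in law to
$$X=(I-A)^{-1}Bu+Z,\qquad Z\sim N(0,C),\qquad C=\sum_{l\ge0}A^l\Sigma (A')^l, \tag{1}$$
with $Z$ independent of $u$.

The pollster knows only three upper bounds, of which $r$ and $\kappa$ are integers:
$$r\ge\operatorname{rank}\operatorname{Cov}(u),\qquad \kappa\ge\frac{\max_{i\in\mathcal R}w_i\sigma_i^2}{\min_{i\in\mathcal R}w_i\sigma_i^2},\qquad \nu\ge\frac{\max_{j\in\mathcal S}\operatorname{Var}(u_j)}{\min_{i\in\mathcal R}\sigma_i^2}.$$
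One may always take $r=|\mathcal S|$. For identical noise variances, $\kappa$ bounds the ratio between the weighted degrees of regular agents.

The target $Y$ is any nonconstant random variable jointly Gaussian with $X$. The main example is the average opinion $\frac1n\sum_iX_i$. For a *panel* $\mathcal K\subseteq\mathcal R$, put
$$G(\mathcal K)=\operatorname{Var}(Y\mid X_{\mathcal K}),\qquad G_k^*=\min_{|\mathcal O|\le k}G(\mathcal O).$$
The data are $m$ independent copies of $(X,Y)$, called *records*. From them we must choose a small panel $\mathcal K$ and an affine function of $X_{\mathcal K}$ whose mean squared error on a new topic is at most $(1+\varepsilon)G_k^*$.

## III. Preliminary Results

The proofs for this section are in Appendix A. Let $\Gamma=\operatorname{Cov}(X)$.

**Proposition 1.** *There are a grounded Laplacian $H$ and an $n\times r$ matrix $U$ such that*
$$\Gamma=C+UU',\qquad H^{-1}\preceq C\preceq\kappa H^{-1},\qquad UU'\preceq n\nu\,C. \tag{2}$$

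**Remark 1.** Only (2) and Gaussianity are used below, so the theorems hold for every Gaussian design that satisfies (2). The expression $\Sigma(I-A^2)^{-1}$ given for $C$ in [1] is not symmetric in general: take $\Sigma=I$ and $A^2$ nonsymmetric. We use neither that expression nor submodularity.

Fix a panel $\mathcal K$, and define
$$\Gamma^{\mathcal K}=((\Gamma^{-1})_{-\mathcal K-\mathcal K})^{-1},\qquad C^{\mathcal K}=((C^{-1})_{-\mathcal K-\mathcal K})^{-1},\qquad R=(H_{-\mathcal K-\mathcal K})^{-1}.$$
The first matrix is the covariance of the unpolled opinions given $X_{\mathcal K}$. The second is their covariance given both $X_{\mathcal K}$ and $u$. Let $E=\Gamma^{\mathcal K}-C^{\mathcal K}$.

Add a ground node $0$ with $X_0=0$, put $\mathcal N=(\mathcal R\setminus\mathcal K)\cup\{0\}$, and give these four matrices a zero row and column for node $0$. A *charge* is a vector in $\mathbb R^{\mathcal N}$ whose entries sum to zero. Finally, let
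$$\Phi(\mathcal K)=\log\det\Gamma_{\mathcal{KK}}-\log\det C_{\mathcal{KK}}.$$
This is twice the mutual information between $X_{\mathcal K}$ and $u$. The algorithm cannot evaluate it.

**Proposition 2.**

1. *$R\preceq C^{\mathcal K}\preceq\kappa R$, and $E$ is positive semidefinite of rank at most $r$.*
2. *$\Phi$ is nondecreasing and takes values in $[0,r\log(1+n\nu)]$.*
3. *If $\mathcal W\subseteq\mathcal R\setminus\mathcal K$ and $v\ne0$ is a charge supported on $\mathcal W\cup\{0\}$, then*
$$\Phi(\mathcal K\cup\mathcal W)-\Phi(\mathcal K)\ge\frac{v'Ev}{v'\Gamma^{\mathcal K}v}.$$

The next lemma collects classical facts on network reduction, including Foster's identity [8].

**Lemma 1.** *For each set $\mathcal W$ with $0\in\mathcal W\subseteq\mathcal N$ there are conductances $c_{xy}\ge0$ on the unordered pairs of $\mathcal W$ with the following properties. Write $\mathcal D_{\mathcal W}(h)=\sum c_{xy}(h(x)-h(y))^2$ and $\mathcal D=\mathcal D_{\mathcal N}$.*

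1. *$\mathcal D_{\mathcal W}(h)\le\mathcal D(h)$ for all $h\in\mathbb R^{\mathcal N}$. If $h(0)=0$, then $\mathcal D(h)$ is the quadratic form of $H_{-\mathcal K-\mathcal K}$ at $h$.*
2. *$\sum c_{xy}\,e_{xy}'Re_{xy}=|\mathcal W|-1$.*
3. *Every charge $v$ supported on $\mathcal W$ satisfies*
$$v=\sum c_{xy}(e_{xy}'Rv)\,e_{xy},\qquad \sum c_{xy}(e_{xy}'Rv)^2=v'Rv.$$
*In particular, $(h'v)^2\le\mathcal D_{\mathcal W}(h)\,v'Rv$.*

It follows that only groups of $2r+2$ agents need attention.

**Proposition 3.** *Every charge $v$ supported on node $0$ and at most $k$ agents is a convex combination of charges $\tilde v$, supported on the same set, that have at most $2r+2$ nonzero entries and satisfy*
$$\tilde v'\Gamma^{\mathcal K}\tilde v\le\kappa k\,v'\Gamma^{\mathcal K}v.$$

Groups whose size grows with $r$ do matter, even for the average opinion.

**Example 1.** Fix $r\ge2$ and let $N\to\infty$. Let $u_0,z_1,\dots,z_r$ be independent standard Gaussians, let $\bar z$ be the mean of the $z_i$, and put $u_i=u_0/r+\sqrt N(z_i-\bar z)$. Then $\sum_{i\ge1}u_i=u_0$. There are $N$ *followers*, each linked only to $u_0$, with noise variance $\sqrt N$. There are $r$ *listeners*, the $i$-th linked only to $u_i$, with noise variance $1/\sqrt N$. Link weights $1/\sigma_i^2$ give $\kappa=1$.

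The sum of the listeners' opinions estimates the average opinion with error $O(N^{-1/2})$. Now take a panel of at most $\sqrt N$ followers. Its error is at least $1/2-o(1)$. One more follower lowers the error by $\Theta(N^{-1/2})$. A proper subset of the listeners lowers it by only $O(1/N)$, since its conditional covariance is at least $(N/r)I$. A greedy rule that adds up to $r-1$ agents at a time therefore selects only followers. With about $\sqrt n$ agents, it is still worse than the best $r$ agents by a factor $\Omega(\sqrt n)$.

## IV. Main Results

Let $\Pi=\kappa(r+1)\log_2(2n)$, and let $G_{\min}$ be the smallest positive value of $G$.

**Theorem 1.** *There is an absolute constant $c_0$ with the following property. Consider the model of Section II, and let $k\ge1$ and $\varepsilon,\delta\in(0,1]$. The size parameter $s$ of Algorithm 1 satisfies*
$$s\le c_0\,\Pi^{30}\big(k\log(2/\varepsilon)+\log(2+\nu)\big).$$
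*Suppose that*
$$m\ge c_0\,\Pi^{14}\varepsilon^{-2}\big(s\log(2n)+\log(2/\delta)\big).$$
*Then, with probability at least $1-\delta$ over the records:*

1. *the algorithm returns at most $s$ agents, and their fitted least-squares estimator has mean squared error at most $(1+\varepsilon)G_k^*$ on a new topic;*
2. *its expected number of real arithmetic operations is bounded by a fixed polynomial in $n$, $m$ and $\log(G(\emptyset)/G_{\min})$.*

The proof is completed in Section V. The rest of this section builds the test on which it rests.

Call the records *$(p,\eta)$-accurate* if, for every affine function $f$ of $Y$ and at most $p$ entries of $X$, the sample mean of $f^2$ lies between $(1-\eta)\mathbb Ef^2$ and $(1+\eta)\mathbb Ef^2$.

Give $\mathbb R^m$ the inner product $\langle y,z\rangle=y'z/m$. For $x\in\mathcal N$, let $\xi_x\in\mathbb R^m$ be the residual of the sample regression of $X_x$ on $X_{\mathcal K}$ and a constant. Define the observable quantities
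$$\|v\|=\Big\|\sum_xv_x\xi_x\Big\|,\qquad d(x,y)=\|e_{xy}\|.$$
A *flow* for a charge $v$ is a representation $v=\sum\phi_{xy}e_{xy}$. Its *cost* is $\sum|\phi_{xy}|\,d(x,y)$.

We use the following constants:
$$\tau=2r+2,\qquad \ell=\lceil3\log_2(n+1)\rceil,\qquad q=2\tau\ell,\qquad \mu=\frac1{2q},\qquad \alpha=2\tau^5,$$
$$D=32\sqrt\kappa\,\alpha,\qquad \gamma^2=\frac{\mu^2}{4096\,\kappa\tau^2q},\qquad M=\frac{8\alpha^2}{\gamma^2},\qquad \zeta=\frac{\mu}{16\tau D}.$$
Here $M$ is an integer, $M=O(\kappa\tau^{15}\ell^3)$ and $\zeta^{-2}=O(\kappa\tau^{14}\ell^2)$.

**Definition 1.** The panel $\mathcal K$ is *clear* if every charge $v$ with at most $\tau$ nonzero entries has a flow of cost at most $(\alpha/\gamma)\|v\|$. A set $\mathcal W$ is *revealing* if $\Phi(\mathcal K\cup\mathcal W)\ge\Phi(\mathcal K)+\zeta^2$.

When the panel is clear, no small group of agents hides a strong cancellation.

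**Theorem 2.** *Assume (2). Let $\mathcal K\ne\mathcal R$, and suppose that the records are $(|\mathcal K|+2M,\zeta)$-accurate. There is a deterministic test, polynomial in $n$, $m$ and $M$, that does one of the following:*

1. *it correctly declares $\mathcal K$ clear;*
2. *it returns a nonempty list of sets of at most $2M+1$ agents, at least half of which are revealing.*

Like the rescaling method of [7], the test searches for cheap combinations of opinions that have small variance. On a network, such combinations also arise without hidden sources. For instance, a hub is almost equal to the average of its many followers. The test avoids these false alarms by dividing the surroundings of each node into cells. It orders the cells so that, in the absence of hidden sources, each is weakly coupled to the others. The order is a smallest-last order [9], and assigning each point to the first cell that claims it is an idea from [10].

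*Proof.* Minimizing over the coefficients of $X_{\mathcal K}$ and the constant in the definition of accuracy gives
$$(1-\zeta)\,v'\Gamma^{\mathcal K}v\le\|v\|^2\le(1+\zeta)\,v'\Gamma^{\mathcal K}v \tag{3}$$
for every charge with at most $2M$ nonzero entries. In particular, $d$ is a metric.

**Step 1: cells.** The test runs over all centers $a\in\mathcal N$ and all scales $\lambda=d(x,y)/\tau^2$ with $x\ne y$. For each choice, divide all opinions by $\lambda$. This preserves (2), accuracy and $\Phi$. For $b\in\mathcal N\setminus\{a\}$, define
$$\psi_b(x)=\frac{\langle\xi_x-\xi_a,\ \xi_b-\xi_a\rangle}{d(a,b)}.$$
By Cauchy–Schwarz, each $\psi_b$ is 1-Lipschitz and
$$\max_b\psi_b(x)=d(a,x). \tag{4}$$

Let $\Theta=\{\mu,3\mu,\dots,\tau^2-\mu\}$, a set of $\tau^2q$ levels. Given $b\in\mathcal J\subseteq\mathcal N\setminus\{a\}$, a level $\theta\in\Theta$ and an index $i\in\{1,\dots,\tau\}$, put
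$$g_{b,\theta}(x)=\min\Big\{\psi_b(x)-\theta,\ \ \theta-\max_{c\in\mathcal J\setminus\{b\}}\psi_c(x)\Big\}, \tag{5}$$
$$\mathcal P=\{x:\ g_{b,\theta}(x)\ge\mu\ \text{ and }\ d(a,x)\le iD\},$$
$$\mathcal Q=\{x:\ g_{b,\theta}(x)\le-\mu\ \text{ or }\ d(a,x)\ge(i+1)D\}.$$
These sets are the inside and the outside of a cell. Since $g_{b,\theta}$ is 1-Lipschitz, they are at distance at least $2\mu$.

**Step 2: leaks.** For $x\in\mathcal P\cup\mathcal Q$, let $z_x=(\xi_x,\mu\mathbf 1_{\mathcal P}(x))$. Then $\|z_x-z_y\|\le\sqrt2\,d(x,y)$. Approximate the vector $f=(0,\mu)$ by $M$ steps of the orthogonal greedy algorithm. Each step selects the normalized difference $z_x-z_y$ most correlated with the current residual, and then projects $f$ on the span of all selected differences.

Say that $b$ *leaks in $\mathcal J$* if, for some $(\theta,i)$, the final squared residual is at most $2\gamma^2$. The fitted coefficients then give a charge $v$, supported on at most $2M$ points of $\mathcal P\cup\mathcal Q$, with $\|v\|^2+\mu^2(1-v(\mathcal P))^2\le2\gamma^2$. Hence
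$$\|v\|^2\le2\gamma^2,\qquad v(\mathcal P)\ge1/2. \tag{6}$$
Fix one such charge, and call $(\operatorname{supp}v\cup\{a\})\setminus\{0\}$ the *witness* of $b$.

We need a sufficient condition for a leak.

> (∗) If a charge $v$ has a flow within $\mathcal P\cup\mathcal Q$ of cost at most $\alpha$, and $v(\mathcal P)=1$ and $\|v\|\le\gamma$, then $b$ leaks in $\mathcal J$.

This is the standard bound for the orthogonal greedy algorithm [11], and we recall the argument. Put $\bar f=\sum v_xz_x$, so that $\|f-\bar f\|\le\gamma$. Let $\rho_j$ be the residual after $j$ steps, and let $\omega_j=\|\rho_j\|^2-\gamma^2$. From $\|\rho_j\|^2=\langle\rho_j,f\rangle$ we get $\omega_j\le2\langle\rho_j,\bar f\rangle$. The flow writes $\bar f$ as a combination of normalized differences with total absolute weight at most $\sqrt2\alpha$. Thus $\omega_{j+1}\le\omega_j-\omega_j^2/(8\alpha^2)$ whenever $\omega_j>0$. If $\omega_M>0$, then $1/\omega_j$ grows by at least $1/(8\alpha^2)$ at each step. So $\omega_M\le8\alpha^2/M=\gamma^2$, which proves (∗).

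**Step 3: the test.** For each $(a,\lambda)$, start with $\mathcal J=\mathcal N\setminus\{a\}$ and counters $n_x=0$ for $x\in\mathcal N$. Repeat the following until $\mathcal J$ is empty.

- If more than half of the elements of $\mathcal J$ leak, stop the whole test and return the list of their witnesses.
- Otherwise, let $\mathcal L_b=\{x:\psi_b(x)>\max_{c\in\mathcal J\setminus\{b\}}\psi_c(x)\}$. Among the $b$ that do not leak, choose one minimizing $\sum_{x\in\mathcal L_b}2^{n_x}$. Add one to $n_x$ for each $x\in\mathcal L_b$, and remove $b$ from $\mathcal J$.

If $\mathcal J$ is emptied for every $(a,\lambda)$, declare $\mathcal K$ clear. The test makes $O(n^5\tau^3q)$ calls to the routine of Step 2, so it takes polynomial time.

The sets $\mathcal L_b$ are disjoint, and at least half of the $b$ are eligible. Each removal therefore multiplies $\sum_x2^{n_x}$ by at most $1+2/|\mathcal J|$. The sum never exceeds
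$$(n+1)\prod_{j=1}^n(1+2/j)\le(n+1)^3,$$
so $n_x\le\ell$ for every $x$.

Suppose that $\mathcal J$ is emptied. List its elements as $b_1,b_2,\dots$ in reverse order of removal, and put $m_j(x)=\max_{l\le j}\psi_{b_l}(x)$. The counter $n_x$ counts the strict increases of this sequence, starting from $m_0(x)=-\infty$. We have shown:

> (∗∗) No $b_j$ leaks in $\{b_1,\dots,b_j\}$, and for each $x$ the sequence $m_1(x),m_2(x),\dots$ takes at most $\ell$ values.

**Step 4: a declaration is correct.** Suppose that the test declares $\mathcal K$ clear. Let $v\ne0$ be a charge with support $\mathcal T$, where $|\mathcal T|\le\tau$. Take a minimum spanning tree of $(\mathcal T,d)$, and let $\omega$ be the cost of the unique flow for $v$ on this tree. Assume for a contradiction that $\omega>(\alpha/\gamma)\|v\|$.

*A heavy cut.* Some tree edge contributes at least $\omega/\tau$ to the cost. Work at the scale $\lambda$ in which this edge has length $\tau^2$, and measure $\omega$ in the same units. Deleting the edge splits $\mathcal T$ into two parts at distance $\tau^2$. Either part $\mathcal A$ satisfies $|v(\mathcal A)|\ge\omega/\tau^3$.

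*A heavy ball.* We partition $\mathcal T$ into clusters, each with a center, so that a cluster of $p$ points lies within distance $p^2-1$ of its center. Begin with singletons. Whenever a point of another cluster lies within distance $p^2$ of the center of a cluster of size $p$, merge the two clusters and keep the center of the larger one. For sizes $p_1\ge p_2$, the two centers are at distance at most $p_1^2+p_2^2-1$. The new radius is therefore at most
$$p_1^2+2p_2^2-2\le(p_1+p_2)^2-1,$$
as required. When no merge is possible, every point outside a cluster of size $p$ is at distance more than $p^2$ from its center.

All radii are below $\tau^2$, so $\mathcal A$ is a union of clusters. One cluster $\mathcal B$ therefore has
$$|v(\mathcal B)|\ge\omega/\tau^4.$$
Let $a$ be its center and $p$ its size. We use the order produced by the test for $(a,\lambda)$.

*A heavy shell.* Choose $i\in\{1,\dots,\tau\}$ so that no $x\in\mathcal T$ has $iD<d(a,x)<(i+1)D$. Let $\mathcal T_0=\{x\in\mathcal T:d(a,x)\le iD\}$, which contains $\mathcal B$. Every tree edge leaving $\mathcal T_0$ has length at least $D$, so $|v(\mathcal T_0)|\le\omega/D\le\omega/(2\tau^4)$. Hence
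$$|v(\mathcal T_0\setminus\mathcal B)|\ge\omega/(2\tau^4). \tag{7}$$

*A heavy cell.* The interval $[p^2-1,p^2]$ contains $q$ disjoint windows $(\theta-\mu,\theta+\mu)$ with $\theta\in\Theta$. By (∗∗), the numbers $m_j(x)$ with $x\in\mathcal T$ and $j\ge1$ take at most $\tau\ell<q$ values. Fix a window that contains none of them.

Let $\mathcal P_j,\mathcal Q_j$ be the sets of Step 1 for $b=b_j$, $\mathcal J=\{b_1,\dots,b_j\}$ and this $(\theta,i)$. For $x\in\mathcal T$, the function (5) is at least $\mu$ if $m_{j-1}(x)<\theta<m_j(x)$, and at most $-\mu$ otherwise. So $\mathcal T\subseteq\mathcal P_j\cup\mathcal Q_j$ for every $j$. By (4), the sequence $m_j(x)$ crosses $\theta$ exactly once if $x\notin\mathcal B$, and never if $x\in\mathcal B$. Thus the sets $\mathcal P_j\cap\mathcal T$ partition $\mathcal T_0\setminus\mathcal B$.

At most $\tau$ of these sets are nonempty. By (7), some $j$ has $|v(\mathcal P_j)|\ge\omega/\alpha$. The charge $v/v(\mathcal P_j)$ has a flow within $\mathcal T$ of cost at most $\alpha$, and its norm is below $\gamma$. By (∗), $b_j$ leaks in $\{b_1,\dots,b_j\}$. This contradicts (∗∗).

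**Step 5: most cells have small energy.** Now suppose that the test stops at $(a,\lambda,\mathcal J)$. Define the unobservable functions
$$\psi_b^0(x)=\frac{e_{xa}'C^{\mathcal K}e_{ba}}{d(a,b)}.$$
Up to an additive constant, $\psi_b^0$ is the vector $C^{\mathcal K}e_{ba}/d(a,b)$. Lemma 1(1), Proposition 2(1) and (3) give
$$\mathcal D(\psi_b^0)\le\kappa\,\frac{e_{ba}'C^{\mathcal K}e_{ba}}{d(a,b)^2}\le2\kappa.$$

Let $g^0_{b,\theta}$ be the positive part of (5), with every $\psi$ replaced by $\psi^0$. For fixed $\theta$ and $x$, at most one $b\in\mathcal J$ has $g^0_{b,\theta}(x)>0$. Therefore, for all $x,y$,
$$\sum_{b\in\mathcal J}\big(g^0_{b,\theta}(x)-g^0_{b,\theta}(y)\big)^2\le2\max_{b\in\mathcal J}\big(\psi^0_b(x)-\psi^0_b(y)\big)^2.$$
Bound the maximum by the sum, multiply by the conductances, and sum over pairs and levels. This gives
$$\sum_{b\in\mathcal J}\sum_{\theta\in\Theta}\mathcal D(g^0_{b,\theta})\le4\kappa\tau^2q\,|\mathcal J|.$$
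So all but at most $|\mathcal J|/4$ elements $b$ satisfy
$$\mathcal D(g^0_{b,\theta})\le16\kappa\tau^2q\quad\text{for every }\theta\in\Theta. \tag{8}$$
More than $|\mathcal J|/2$ elements leak, so at least half of the leaking elements satisfy (8).

**Step 6: a leak from such a cell is revealing.** Let $b$ leak and satisfy (8). Let $\theta,i,v$ be as in (6), and suppose that the witness of $b$ is not revealing. By Proposition 2(3),
$$e_{xy}'Ee_{xy}\le\zeta^2\,e_{xy}'\Gamma^{\mathcal K}e_{xy}\qquad\text{for }x,y\in\operatorname{supp}v\cup\{a,0\}. \tag{9}$$

Take $x\in\operatorname{supp}v$ and any $c\in\mathcal J$. The numerators of $\psi_c(x)$ and $\psi_c^0(x)$ differ by a sampling error plus $e_{xa}'Ee_{ca}$. Each of these two terms has absolute value at most
$$\zeta\,(e_{xa}'\Gamma^{\mathcal K}e_{xa})^{1/2}(e_{ca}'\Gamma^{\mathcal K}e_{ca})^{1/2}\le2\zeta\,d(a,x)\,d(a,c).$$
For the first term, apply (3) on the span of $e_{xa}$ and $e_{ca}$. For the second, use Cauchy–Schwarz, inequality (9) for the pair $(x,a)$, and $E\preceq\Gamma^{\mathcal K}$. Note that $c$ need not belong to the witness. Thus
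$$|\psi_c(x)-\psi^0_c(x)|\le4\zeta\,d(a,x)\le\mu/2\qquad\text{whenever }d(a,x)\le2\tau D. \tag{10}$$

Define
$$\chi(x)=\max\Big\{0,\ i+1-\frac{d(a,x)}D\Big\},\qquad h=\min\Big\{1,\ \frac2\mu g^0_{b,\theta},\ \chi\Big\}.$$
On the support of $v$, inequality (10) shows that $h$ equals $1$ on $\mathcal P$ and $0$ on $\mathcal Q$. Hence $h'v=v(\mathcal P)\ge1/2$.

Let $\mathcal W=\operatorname{supp}v\cup\{0\}$. By (3), (9) and Proposition 2(1), we have $d(x,y)^2\le2\kappa\,e_{xy}'Re_{xy}$ on $\mathcal W$. Since $\chi$ is $(1/D)$-Lipschitz, Lemma 1(2) gives $\mathcal D_{\mathcal W}(\chi)\le4\kappa M/D^2$. The squared increment of a minimum is at most the sum of the squared increments. So (8) and Lemma 1(1) yield
$$\mathcal D_{\mathcal W}(h)\le\frac{64\kappa\tau^2q}{\mu^2}+\frac{4\kappa M}{D^2}.$$
Also, $v'Rv\le v'\Gamma^{\mathcal K}v\le2\|v\|^2\le4\gamma^2$. Lemma 1(3) now gives
$$\frac14\le(h'v)^2\le\frac{256\kappa\tau^2q\gamma^2}{\mu^2}+\frac{16\kappa M\gamma^2}{D^2}=\frac1{16}+\frac18,$$
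a contradiction. The witness is therefore revealing. ∎

## V. Greedy Algorithm Design

Let $\hat G(\mathcal K)$ be the mean squared residual of the sample regression of $Y$ on $X_{\mathcal K}$ and a constant. The algorithm adds witnesses until the panel is clear, and then takes a greedy step. As in forward–backward selection [12], it also deletes agents to keep the panel small. Set
$$\beta=\frac{\varepsilon}{20\cdot2^{16\kappa}},\qquad N_1=\lceil\kappa kM\log(1/\beta)\rceil,\qquad N_0=1+\Big\lfloor\frac{4r\log(1+n\nu)}{\zeta^2}\Big\rfloor,$$
$$s=2\big(2N_1+(2M+1)N_0\big).$$

**Algorithm 1.** If $s\ge n$, return $\mathcal R$. Otherwise set $\mathcal K_0=\emptyset$ and repeat the following phase.

1. Set $\mathcal K=\mathcal K_0$.
2. Run the test of Theorem 2 repeatedly, until $N_1$ greedy steps have been made.
   - If it declares $\mathcal K$ clear, make a *greedy step*: add the set of at most two agents that lowers $\hat G$ most.
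   - Otherwise, add a uniformly random witness from the returned list. If this is the $N_0$-th witness added since step 1, abandon the attempt and return to step 1.
3. Set $\mathcal K_1=\mathcal K$. While $|\mathcal K_1|>s/2$, delete from $\mathcal K_1$ the agent whose removal raises $\hat G$ least.
4. If $\hat G(\mathcal K_1)\ge\hat G(\mathcal K_0)/2$, return $\mathcal K$. Otherwise set $\mathcal K_0=\mathcal K_1$.

An attempt adds at most $s/2$ agents, so no panel has more than $s$. In the next two propositions, assume that the records are $(2s,\eta)$-accurate with $\eta=\min\{\zeta,\varepsilon/10\}$, and let $|\mathcal K|\le s$ and $|\mathcal O|\le k$. The proofs are in Appendix B.

**Proposition 4.** *If $\mathcal K$ is clear, a greedy step lowers $\hat G$ by at least $(\hat G(\mathcal K)-\hat G(\mathcal O))/(\kappa kM)$.*

**Proposition 5.** *If $|\mathcal K|\ge4(k+r)$, some agent can be deleted at the price of raising $\hat G$ by at most $16\kappa(\hat G(\mathcal K)+\hat G(\mathcal O))/|\mathcal K|$. The panel need not be clear.*

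*Proof of Theorem 1.* The bound on $s$ follows from the estimates of $M$ and $\zeta^{-2}$ in Section IV.

*Accuracy.* We use the following result [13, Theorem 5.39]. If an $m\times p$ matrix has independent isotropic sub-Gaussian rows, then with probability at least $1-2e^{-c_1t^2}$ all its singular values lie within $c_2\sqrt p+t$ of $\sqrt m$. The constants depend only on the sub-Gaussian norm of the rows.

For a set $\mathcal T$ of $\min\{2s,n\}$ agents, the span of $1$, $Y$ and $X_{\mathcal T}$ has an orthonormal basis consisting of $1$ and independent standard Gaussians. Apply the result to this basis, and take a union bound over the at most $n^{2s}$ sets $\mathcal T$. Since $\eta^{-2}=O(\Pi^{14}\varepsilon^{-2})$, the records are $(2s,\eta)$-accurate with probability at least $1-\delta$. Fix such records and an optimal panel $\mathcal O$, and write $\hat G^*=\hat G(\mathcal O)$.

*Error.* Suppose that $s<n$. Adding witnesses never raises $\hat G$. By Theorem 2 and Proposition 4, a completed attempt ends with
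$$\hat G(\mathcal K)\le\hat G^*+\beta\,\hat G(\mathcal K_0). \tag{11}$$
Since $s/2\ge4(k+r)$, Proposition 5 applies to every deletion. A deletion from a panel of size $j$ multiplies $\hat G+\hat G^*$ by at most $1+16\kappa/j$. Therefore
$$\hat G(\mathcal K_1)\le2^{16\kappa}\big(\hat G(\mathcal K)+\hat G^*\big).$$
When the algorithm returns, $\hat G(\mathcal K_0)\le2\hat G(\mathcal K_1)$. Substituting in (11) gives
$$\hat G(\mathcal K)\le\hat G^*+\frac\varepsilon{10}\big(\hat G(\mathcal K)+\hat G^*\big).$$
This inequality also holds when $s\ge n$ and $\mathcal K=\mathcal R$.

By accuracy, the true error of the fitted estimator is at most $\hat G(\mathcal K)/(1-\eta)$, and $\hat G^*\le(1+\eta)G_k^*$. The true error is thus at most
$$\Big(\frac{1+\varepsilon/10}{1-\varepsilon/10}\Big)^2G_k^*\le(1+\varepsilon)G_k^*.$$

*Computational cost.* The case $s\ge n$ is a single regression, so let $s<n$. During an attempt the panel only grows. By Proposition 2(2), fewer than $N_0/4$ of the added witnesses can be revealing. By Theorem 2, each is revealing with conditional probability at least $1/2$. The expected number of added witnesses is therefore at most $N_0/2$. By Markov's inequality, an attempt is abandoned with probability at most $1/2$, so a phase takes at most two attempts in expectation.

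An attempt takes time polynomial in $n$ and $m$, because $M,N_0,N_1\le s<n$. Every phase but the last halves $\hat G(\mathcal K_0)$, and a phase that starts from value zero is the last. By accuracy, the number of phases is at most $\log_2(G(\emptyset)/G_{\min})+O(1)$. ∎

A smaller panel is available at the price of a larger error.

**Corollary 1.** *Under the hypotheses of Theorem 1 with $\varepsilon=1$, and on the same event, delete agents from the returned panel as in step 3 until at most $4(k+r)$ remain. The fitted estimator then has mean squared error at most*
$$3\Big(\frac{s}{4(k+r)}\Big)^{16\kappa}G_k^*.$$
*The ratio $s/(k+r)$ is $O(\Pi^{30}\log(2+\nu))$, uniformly in $k$.*

*Proof.* Initially $\hat G+\hat G^*\le\frac{20}9\hat G^*$. By Proposition 5, the deletions multiply this quantity by at most $(s/(4(k+r)))^{16\kappa}$. Passing to true errors costs a factor of at most $11/9$. ∎

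## VI. Conclusions

For Gaussian DeGroot dynamics on an undirected network, one can compete with the best $k$ agents without reconstructing the network or observing the stubborn agents. When $r$, $\kappa$ and $\log(2+\nu)$ are polylogarithmic in $n$, and $\varepsilon$ and $\delta$ are fixed, the panel size and the number of records are both $k\,\mathrm{polylog}(n)$. The exponent of the running time does not depend on $r$.

We have not shown that the exponents, or the dependence on $\log\nu$, are necessary. Some loss caused by hidden sources is expected: for designs with $k$ hidden factors, [7] gives low-degree evidence that efficient algorithms need about $k^2$ samples. It also remains open whether error $(1+\varepsilon)G_k^*$ can be reached in polynomial time with $O(k+r)$ agents, for fixed $\kappa$ and $\varepsilon$.

## Appendix

### A. Proofs for Section III

*Proof of Proposition 1.* Let $\Omega=[w]_{\mathcal{RR}}$ and $\varsigma=\min_iw_i\sigma_i^2$. Then $\varsigma\Omega^{-1}\preceq\Sigma\preceq\kappa\varsigma\Omega^{-1}$. Since $\Omega A=W_{\mathcal{RR}}$ is symmetric, $A^l\Omega^{-1}(A')^l=A^{2l}\Omega^{-1}$. Summing over $l$ in (1) gives $H^{-1}\preceq C\preceq\kappa H^{-1}$ with
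$$H=\Omega(I-A^2)/\varsigma.$$
The same series shows that $H$ is symmetric positive definite. It is a grounded Laplacian because $A^2$ is nonnegative and substochastic.

Write the covariance of $(I-A)^{-1}Bu$ as $UU'$, where $U$ has $r$ columns. The matrix $(I-A)^{-1}B$ is row stochastic, so $\operatorname{tr}UU'\le n\max_j\operatorname{Var}(u_j)$. As $C\succeq\Sigma$, we get $UU'\preceq n\nu C$. ∎

*Proof of Proposition 2.* Inverting (2), taking principal submatrices and inverting again gives $R\preceq C^{\mathcal K}\preceq\kappa R$. The matrix $C^{-1}-\Gamma^{-1}$ is positive semidefinite of rank at most $r$, and so are its principal submatrices. Inversion reverses the order of two positive definite matrices and preserves the rank of their difference. This proves (1).

By the Schur determinant formula,
$$\Phi(\mathcal K\cup\mathcal W)-\Phi(\mathcal K)=\log\det\big((C^{\mathcal K}_{\mathcal{WW}})^{-1}\Gamma^{\mathcal K}_{\mathcal{WW}}\big).$$
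All eigenvalues of this matrix are at least $1$, and the largest is at least $v'\Gamma^{\mathcal K}v/v'C^{\mathcal K}v$. This proves monotonicity and, since $\log y\ge1-1/y$, statement (3). Finally, $\Phi(\emptyset)=0$ and $\Phi(\mathcal R)=\log\det(I+U'C^{-1}U)\le r\log(1+n\nu)$. ∎

*Proof of Lemma 1.* Let $\mathcal W^\circ=\mathcal W\setminus\{0\}$ and $L=(R_{\mathcal W^\circ\mathcal W^\circ})^{-1}$. This is a Schur complement of $H_{-\mathcal K-\mathcal K}$. Principal submatrices of grounded Laplacians are grounded Laplacians. So are Schur complements, since eliminating one index preserves the signs of the off-diagonal entries and of the row sums.

Put $c_{xy}=-L_{xy}$ and $c_{x0}=\sum_yL_{xy}$. After dropping coordinate $0$, we have $L=\sum c_{xy}e_{xy}e_{xy}'$. Statement (1) is the variational formula for the Schur complement, applied to $h-h(0)$. Statement (2) is $\operatorname{tr}(LL^{-1})=|\mathcal W^\circ|$. The identities in (3) follow from $LL^{-1}v=v$, coordinate $0$ being fixed by the zero sum. The last inequality is Cauchy–Schwarz. ∎

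*Proof of Proposition 3.* Assume $v\ne0$. Let $\mathcal W=\operatorname{supp}v\cup\{0\}$ and $\varrho_{xy}=(e_{xy}'Re_{xy})^{1/2}$. Lemma 1(3) gives a flow $\phi_{xy}=c_{xy}e_{xy}'Rv$ for $v$. Orient the pairs so that $\phi\ge0$. By Cauchy–Schwarz and Lemma 1(2),
$$\Big(\sum\phi_{xy}\varrho_{xy}\Big)^2\le k\,v'Rv.$$

Consider all $\tilde\phi\ge0$ on the same oriented pairs such that
$$\sum\tilde\phi_{xy}\varrho_{xy}=\sum\phi_{xy}\varrho_{xy},\qquad E\sum\tilde\phi_{xy}e_{xy}=Ev.$$
They form a bounded polytope that contains $\phi$. It is defined by at most $r+1$ independent equations, so each vertex has at most $r+1$ nonzero coordinates. The charge $\tilde v$ of a vertex thus has at most $2r+2$ nonzero entries. It satisfies $\tilde v'E\tilde v=v'Ev$ and, by the triangle inequality,
$$\tilde v'C^{\mathcal K}\tilde v\le\kappa\,\tilde v'R\tilde v\le\kappa k\,v'Rv\le\kappa k\,v'C^{\mathcal K}v.$$
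Add the two relations, and write $\phi$ as a convex combination of vertices. ∎

### B. Proofs of Propositions 4 and 5

*Proof of Proposition 4.* Let $\rho$ be the sample residual of $Y$ on $X_{\mathcal K}$ and a constant, and let $g$ be the gain of the greedy step. Then $|\langle\rho,\xi_x-\xi_y\rangle|\le\sqrt g\,d(x,y)$ for all $x,y\in\mathcal N$.

Let $v$ be the charge on $(\mathcal O\setminus\mathcal K)\cup\{0\}$ for which $\sum v_x\xi_x$ is the projection of $\rho$ on the span of the $\xi_x$ with $x\in\mathcal O\setminus\mathcal K$. Then
$$\Delta:=\hat G(\mathcal K)-\hat G(\mathcal K\cup\mathcal O)=\|v\|^2=\Big\langle\rho,\sum v_x\xi_x\Big\rangle.$$
By Proposition 3 and accuracy, $v$ is a convex combination of charges with at most $\tau$ nonzero entries and squared norm at most $2\kappa k\Delta$. Since $\mathcal K$ is clear, $v$ has a flow of cost at most $(\alpha/\gamma)\sqrt{2\kappa k\Delta}$. Pairing this flow with $\rho$ gives
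$$\Delta\le\sqrt g\,(\alpha/\gamma)\sqrt{2\kappa k\Delta}.$$
Hence $g\ge4\Delta/(\kappa kM)$. Finally, $\Delta\ge\max\{0,\hat G(\mathcal K)-\hat G(\mathcal O)\}$. ∎

*Proof of Proposition 5.* Let $\mathcal T=\mathcal K\cup\mathcal O$, let $L=((H^{-1})_{\mathcal{TT}})^{-1}$, and put $l_i=L_{ii}$. As $L$ is a grounded Laplacian, $L\preceq2[l]$. Hence $\Gamma_{\mathcal{TT}}\succeq\frac12[l]^{-1}$.

Let $\hat\Gamma$ be the sample covariance. Let $a$ and $a^*$ be the fitted coefficient vectors on $\mathcal K$ and $\mathcal O$. Since $a^*$ vanishes outside $\mathcal O$,
$$\sum_{i\in\mathcal K\setminus\mathcal O}\frac{a_i^2}{l_i}\le\frac{2}{1-\eta}(a-a^*)'\hat\Gamma(a-a^*)\le\frac4{1-\eta}\big(\hat G(\mathcal K)+\hat G(\mathcal O)\big). \tag{12}$$

Next, $\Gamma_{\mathcal{KK}}\preceq\kappa\big((L^{-1})_{\mathcal{KK}}+(UU')_{\mathcal{KK}}\big)$. By the Schur complement and Woodbury formulas, the inverse of the matrix in parentheses is $L_{\mathcal{KK}}-N$, where
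$$0\preceq N\preceq L_{\mathcal{KK}},\qquad\operatorname{rank}N\le|\mathcal O\setminus\mathcal K|+r.$$
Using $L\preceq2[l]$ again, we get $\sum_{i\in\mathcal K}N_{ii}/l_i\le2(|\mathcal O\setminus\mathcal K|+r)$. Consequently,
$$\sum_{i\in\mathcal K\setminus\mathcal O}\frac{((\hat\Gamma_{\mathcal{KK}})^{-1})_{ii}}{l_i}\ge\frac{|\mathcal K|-2k-2r}{(1+\eta)\kappa}\ge\frac{|\mathcal K|}{2(1+\eta)\kappa}. \tag{13}$$

Deleting agent $i$ raises $\hat G$ by $a_i^2/((\hat\Gamma_{\mathcal{KK}})^{-1})_{ii}$. The smallest such increase is at most the ratio of the sums in (12) and (13). The claim follows from $(1+\eta)/(1-\eta)\le2$. ∎
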